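# Price of cherry-picked information in games of chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genuine data can mislead if their owner chooses which part to show. We compute the price of such data in one round of the pot-sharing game of Gamberi, Annibale and Vivo. A player holding $R$ past tosses of a coin with uniformly distributed bias sells $r$ consecutive tosses of her own choosing to a rival who knows this. The price is agreed before she reads the record, and the other players bet at random. As the number of players grows, all equilibria give the same limiting price, which we determine for large $r$ at fixed $r/\log_2R$. It is asymptotic to $R^{-2/r}-1/2$ entry fees if this ratio is at least $2.5$. For ratios between $1$ and $2.1$ it is positive, but following the majority of the data is no longer optimal. It vanishes with an essential singularity at ratio $1$, and is exactly zero from a critical record length $R_c$ onwards, with $\log_2R_c=r-(1+o(1))\sqrt{2r\log_2r}$. With $K$ outcomes, a uniform prior, many players and $r=o(\log R)$, the highest equilibrium price tends to $\max(0,\sum_{j\le K}1/j-2)$, which is positive precisely for $K\ge4$.

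## I. Introduction

Boltzmann observed that a system watched for long enough will display fluctuations that look nothing like its equilibrium. Erdős and Rényi [1] made a version of this quantitative for coin tossing. A record of $R$ tosses contains stretches of length of order $\log R$ whose statistics are macroscopically wrong. Whoever owns a long record can therefore exhibit a true excerpt supporting a false conclusion, much as a fund can advertise a well-chosen period of its past returns.

This matters when data are sold to competitors. Gamberi, Annibale and Vivo [2] priced a sub-string of past outcomes in a game where the winners share a pot. They found a "prey-predator" regime, in which the sub-string happens to lean the opposite way from the full record and the seller profits from the buyer's mistake. In their model this is an accident, because the seller is explicitly forbidden to cherry-pick. Yet she has every incentive to do so, and a buyer who checks that the data are authentic has not checked how they were chosen.

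We ask: **what is a sub-string worth when the predator chooses it and the prey knows?**

For a coin with uniformly distributed bias and a large number of players, we find that the answer depends strongly on the format. A sample of freely chosen entries becomes worthless once the record is about $3.4$ times as long as the sample. A *window* of consecutive entries keeps a positive price until the record has length roughly $2^r$. Before this collapse the buyer changes behavior and stops trusting moderate majorities. In both formats, a longer record can only lower the price.

With four or more outcomes the collapse can be avoided. The seller only needs to keep the buyer away from her own favorite, and in one equilibrium she does so by pointing him to the runner-up.

Section II discusses earlier work, and Section III defines the game and the price. Section IV states the results. Section V reduces the price to a minimax problem, which Section VI solves. Section VII concludes. The Appendices contain the analysis of the price curve and the case of freely chosen entries.

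## II. Related Works

The closest works are Ref. [2] and its sequel by Casaburi, Piccioli and Vivo [3], which prices data through Nash equilibria of the betting game. We take from Ref. [2] the payoffs, the uniform prior, the uninformed crowd and the definition of the buyer's price as a gain over a baseline. Besides letting the seller select the data, we make two changes. Seller and buyer play best responses instead of sampling their bets from a posterior, and the price is evaluated before the data are seen.

Economists have studied the selection of verifiable evidence at length. Fishman and Hagerty [4] and Di Tillio, Ottaviani and Sørensen [5] ask when discretion helps the receiver, and Gao [6] treats the trimming of large datasets. In computer science, Zhang, Cheng and Conitzer [7] design acceptance rules for strategically selected samples. In these models the selection is not constrained to be consecutive, and the sender wants the same decision whatever her data. Our seller wants the decision that her data argue against.

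Our minimax problem is a weighted version of adversarial classification, whose value was characterized through optimal transport by Bhagoji, Cullina and Mittal [8] and by Pydi and Jog [9]. The reduction to deterministic rules in Lemma 1 is in the spirit of Glazer and Rubinstein [10]. The asymptotic performance of a *given* threshold rule is essentially the Erdős–Rényi law [1]. That a biased sender can credibly communicate rankings is an idea of Chakraborty and Harbaugh [11].

To our knowledge, the optimal price of a chosen window, its phases, the location of its exact collapse, and the threshold at four outcomes are new.

## III. Trading a Chosen Sub-string

### A. The binary-outcome game

A coin shows Heads ($+1$) with probability $(1+m)/2$, where $m$ is uniform on $[-1,1]$. We write $P_m$ for probabilities given $m$, and $[z]_+=\max(z,0)$. The seller holds a record $X$ of $R$ tosses, of which $H$ are Heads. Then $H$ is uniform on $\{0,\dots,R\}$, and her estimate of the bias is
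$$\hat m=\mathbb E[m\mid X]=\frac{2H-R}{R+2}.$$

She agrees to deliver $r\le R$ entries, for a price fixed before she reads $X$. She then chooses a sub-string $w$ from the set $\mathcal M(X)$ of those available. There are two formats:

- A **window** is a word formed by $r$ consecutive entries of $X$.
- A **scattered sample** consists of any $r$ entries of $X$, reported without their order.

Each of $N\ge3$ players pays a unit fee and bets on the next toss, and the winners share the pot equally. The buyer sees only $w$. The other $N-2$ players bet independently and uniformly. The rules, including $R$ and $r$, are common knowledge. By *equilibrium* we mean a Bayes–Nash equilibrium of this finite game between seller and buyer.

Let $B$ be the binomial number of uninformed winners. If exactly one of the two traders wins, that trader receives $u^+=N\,\mathbb E[1/(1+B)]$. If both win, each receives $u^-=N\,\mathbb E[1/(2+B)]$. Their average is $\kappa=2-2^{1-N}$, and $u^+=N(2-2^{2-N})/(N-1)$. Hence
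$$u^\pm=\kappa(1\pm\varepsilon),\qquad 0<\varepsilon\le\frac1{N-1}.$$
Given $X$, the seller's bet $s=\pm1$ and the buyer's bet $t=\pm1$, their expected prizes are respectively
$$\frac\kappa2(1+\hat ms)(1-\varepsilon st),\qquad \frac\kappa2(1+\hat mt)(1-\varepsilon st).\tag{1}$$

### B. Fair price

As in Ref. [2], the buyer's baseline is the expected prize $\kappa/2$ of a player in a completely uninformed game. The most he can fairly be charged is
$$\Psi_{\max}=\big[\text{buyer's expected equilibrium prize}-\kappa/2\big]_+ .$$
By (1), the sale changes the seller's expected prize by only $O(1/N)$. Her minimal price is thus negligible in a crowded game, and we call $\Psi_{\max}$ *the price*.

A betting rule for the buyer is a function $g(w)=\mathbb E[t\mid w]\in[-1,1]$. We define its *guarantee* and the best guarantee by
$$V(g)=\mathbb E\Big[\min_{w\in\mathcal M(X)}\hat m\,g(w)\Big],\qquad V_{R,r}=\max_gV(g).\tag{2}$$

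**Proposition 1.** *In the binary game, for either format and all $r\le R$, every equilibrium satisfies $|\Psi_{\max}-V_{R,r}|\le4/(N-1)$. Moreover, $V_{R,r}$ is non-increasing in $R$.*

Thus $V_{R,r}$ is the price in the limit $N\to\infty$. The case $R=r$ describes an honest sale, in which the positions are fixed in advance. Its price $V_{r,r}$ tends to $1/2$ as $r\to\infty$.

## IV. Summary of results

Let
$$D(\theta\|m)=\frac{1+\theta}2\ln\frac{1+\theta}{1+m}+\frac{1-\theta}2\ln\frac{1-\theta}{1-m}.$$
For $c>0$ and $|\theta|<1$, let $\mu(\theta)$ be the unique solution in $(\theta,1)$ of $D(\theta\|\mu)=c$. It is continuous and increasing in both $\theta$ and $c$. For $0\le\theta<1$ put
$$a=\mu(\theta),\qquad b=[\mu(-\theta)]_+ .$$

These numbers have a simple meaning when $R\approx e^{cr}$. Suppose that the buyer bets Heads exactly when the mean of the window exceeds $\theta$. Then the seller can typically deceive him if $-b<m<a$, and not otherwise.

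**Theorem 1 (price of a window).** *In the binary game with windows, let $r\to\infty$ with $(\ln R)/r\to c\in(0,\infty)$. Then*
$$V_{R,r}\longrightarrow\psi(c)=\frac12\sup_{0\le\theta<1}\big[1-a^2-b^2\big]_+ .\tag{3}$$
*Let $\beta_1\approx0.8563$ be the positive root of $2\beta\coth\beta=1+2\beta^2$, and let $c_1=\ln\cosh\beta_1\approx0.329$.*

1. *If $c\le0.28$, the supremum is attained at $\theta=0$, and $\psi(c)=e^{-2c}-1/2$.*
2. *If $c_1<c<\ln2$, it is not attained at $\theta=0$.*
3. *$\psi(c)>0$ if and only if $c<\ln2$. As $\Delta=\ln2-c\downarrow0$,*
$$\ln\psi(c)\sim-\frac{\ln2}{\Delta}\,\ln\frac1\Delta .$$

We can therefore distinguish three regimes, according to the limit of $r/\log_2R$.

- **Regime [T] – Trust** (ratio at least $2.5$). Following the majority of the window is asymptotically optimal, even though an adversary chose it. The price is $R^{-2/r}-1/2+o(1)$. A window of length $5\log_2R$ retains about half of the honest price.
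- **Regime [S] – Skepticism** (ratio between $1$ and $2.1$). The best threshold is no longer zero, and below ratio $2$ following the majority loses money. Since $V(g)$ is concave, the buyer can average a best threshold rule with its mirror image. He then follows only lopsided windows and bets at random on the others.
- **Regime [C] – Collapse** (ratio at most $1$). The limiting price is zero. It vanishes faster than any power of $\Delta$ as this regime is approached.

Formula (3) holds for every $c>0$, but we do not determine whether $\theta=0$ is the maximizer in the short interval $0.28<c\le c_1$.

The collapse is exact, and already occurs at finite $R$ and $r$. Let $R_c(r)$ be the least $R$ with $V_{R,r}=0$. By Proposition 1, $V_{R,r}$ is positive for $R<R_c$ and zero for all $R\ge R_c$.

**Theorem 2 (exact collapse).** *In the binary game with windows, as $r\to\infty$,*
$$\log_2R_c(r)=r-(1+o(1))\sqrt{2r\log_2r}.$$

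In particular, the price vanishes while the record is still too short to contain more than a vanishing fraction of the $2^r$ possible words. Without contiguity it vanishes far sooner.

**Proposition 2 (scattered samples).** *Let $e_j=1$ for even $j$ and $e_j=0$ for odd $j$. In the binary game with scattered samples, for all $1\le r\le R$,*
$$V_{R,r}=\frac{\big[(R+1)^2-2(R-r)^2+e_R-2e_r\big]_+}{2(R+1)(R+2)}.$$

Here $R_c\sim(2+\sqrt2)\,r$. For the length $r=60$ used in Ref. [2], the honest price is $0.49$. It falls to $0.34$ at $R=100$, and is zero from $R=208$ onwards.

Finally, consider $K$ outcomes whose probability vector is uniform on the simplex. The uninformed players bet uniformly, so the baseline becomes $1-(1-1/K)^N$. Write $\mathcal H_K=\sum_{j\le K}1/j$.

**Theorem 3 (several outcomes).** *Fix $K\ge2$. Let $N,R\to\infty$, with $1\le r=o(\log R)$ for windows or $1\le r=o(R)$ for scattered samples. Then the highest equilibrium price tends to $[\mathcal H_K-2]_+$. This limit is positive if and only if $K\ge4$.*

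A long honest sub-string reveals the most likely outcome, and its limiting price is $\mathcal H_K-1$. For $K\ge4$, cherry-picking therefore costs exactly one entry fee in the best equilibrium.

## V. Calculation of the Buyer's Guarantee

### A. From equilibria to the minimax problem

*Proof of Proposition 1.* Fix an equilibrium, with buyer's rule $g$. If $|\hat m|>\varepsilon$, then
$$(1+|\hat m|)(1-\varepsilon)>(1-|\hat m|)(1+\varepsilon).$$
By (1), the seller therefore bets $s=\operatorname{sgn}\hat m$ and chooses $w$ to minimize $\hat mg(w)$. If $|\hat m|\le\varepsilon$, any $w$ is within $2\varepsilon$ of that minimum. Hence $\mathbb E[\hat mt]\le V_{R,r}+2\varepsilon$.

Under any strategies, the buyer's gain over the baseline is $\frac\kappa2(\mathbb E[\hat mt]+z)$ with $|z|\le2\varepsilon$. His equilibrium gain is therefore at most $V_{R,r}+4\varepsilon$. By switching to a maximizer of (2), he obtains at least $\frac\kappa2(V_{R,r}-2\varepsilon)\ge V_{R,r}-2\varepsilon-2^{-N}$. Since $V_{R,r}\ge0$, the first claim follows.

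A seller with $R+1$ entries may ignore one of them and choose $w$ from the shorter record $X'$. Since $\mathbb E[\hat m(X)\mid X']=\hat m(X')$, no rule has a larger guarantee at $R+1$ than at $R$. ∎

### B. Deterministic rules

For a set $A$ of sub-strings, let $g_A$ be the rule that bets Heads on $A$ and Tails elsewhere, and write $V(A)=V(g_A)$. Then
$$V(A)=2\,\mathbb E\big[[\hat m]_+;\,\mathcal M\subseteq A\big]+2\,\mathbb E\big[[-\hat m]_+;\,\mathcal M\cap A=\emptyset\big]-\mathbb E|\hat m|.\tag{4}$$
Summing over $H$ gives
$$\mathbb E|\hat m|=\frac{(R+1)^2-e_R}{2(R+1)(R+2)}\ge\frac12-\frac1R.\tag{5}$$
Replacing $\hat m$ by $m$ in (4) defines
$$V_0(A)=\int_0^1m\,P_m(\mathcal M\subseteq A)\,dm+\int_0^1m\,P_{-m}(\mathcal M\cap A=\emptyset)\,dm-\frac12.\tag{6}$$

**Lemma 1.** *We have $V_{R,r}=\max_AV(A)$, and $0\le V(A)-V_0(A)\le1/R$ for every $A$.*

*Proof.* A rule $g$ is the average of the rules $g_{\{g>z\}}$ over $z$ uniform on $[-1,1]$. Its minimum and its maximum over $\mathcal M(X)$ are the averages of theirs. So $V(g)$ is an average of values $V(A)$.

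On records for which $g_A$ is constant on $\mathcal M(X)$, the contributions to $V(A)$ and $V_0(A)$ agree. On the other records they are $-|\hat m|$ and $-\mathbb E[|m|\mid X]$. Since $\mathbb E[|m|\mid X]\ge|\hat m|$ for every record, the total difference lies between $0$ and $1/2-\mathbb E|\hat m|$. Now use (5). ∎

## VI. Prices after the Sub-string Is Chosen

### A. The price curve for windows

Let $r\ge2$. Let $A_k$ be the set of words with at most $k$ Tails, and let $F_m(k)$ be the probability that a fixed window lies in $A_k$ under $P_m$. The record contains $n=\lfloor R/r\rfloor\ge R/(2r)$ disjoint windows, which are independent given $m$. Put
$$G(k)=\int_0^1m\,F_m(k)^n\,dm,\qquad U(k)=G(k)+G(r-k)-\frac12 .$$
The next bound covers all rules, including those that use the order of the tosses.

**Lemma 2.** *For windows,* $\displaystyle V_{R,r}\le\Big[\max_{1\le k\le r/2}U(k)+1/R\Big]_+$.

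*Proof.* If $A$ is empty or contains every word, then $V(A)=0$. Otherwise $2^{-r}\le P_0(A)\le1-2^{-r}$, so some $k\in\{1,\dots,r-1\}$ satisfies $F_0(k-1)\le P_0(A)\le F_0(k)$.

For $m>0$, the likelihood ratio $P_m/P_0$ decreases with the number of Tails, and $P_{-m}/P_0$ increases with it. The Neyman–Pearson lemma gives
$$P_m(A)\le F_m(k),\qquad P_{-m}(A^c)\le1-F_{-m}(k-1)=F_m(r-k).$$
Applying these bounds to the $n$ disjoint windows in (6) yields $V_0(A)\le U(k)$. Finally, use $U(k)=U(r-k)$ and Lemma 1. ∎

*Proof of Eq. (3).* A union bound and independence give
$$1-R\,(1-F_m(k))\le P_m(\mathcal M\subseteq A_k)\le F_m(k)^n.\tag{7}$$
Suppose that $k/r\to(1-\theta)/2$ with $|\theta|<1$. By Cramér's theorem for the binomial distribution, $-r^{-1}\ln(1-F_m(k))$ tends to $D(\theta\|m)$ for $\theta<m<1$, and to $0$ for $m<\theta$.

If $m>\mu(\theta)$, it follows that $R(1-F_m(k))\to0$. If $m<\mu(\theta)$, then $n(1-F_m(k))\to\infty$. So the middle and right members of (7) both tend to $\mathbf 1\{m>\mu(\theta)\}$ for almost every $m$.

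By symmetry, $P_{-m}(\mathcal M\cap A_k=\emptyset)=P_m(\mathcal M\subseteq A_{r-k-1})$, to which the same argument applies with $-\theta$. For $\theta\ge0$, dominated convergence now gives
$$\lim V_0(A_k)=\lim U(k)=\tfrac12(1-a^2-b^2).\tag{8}$$
With Lemma 1 and $V_{R,r}\ge0$, this proves $\liminf V_{R,r}\ge\psi(c)$.

For the upper bound, take the maximizing $k$ in Lemma 2 and pass to a subsequence on which $k/r$ converges. If the limit is positive, use (8). If it is zero, then $F_m(k)\to0$ for $m<1$, so $G(k)\to0$ and $\limsup U(k)\le0$. ∎

Parts 1–3 of Theorem 1 concern only the function $\psi$ and are proved in Appendix A.

### B. The collapse

*Proof of Theorem 2.* In this proof $\log$ has base two. Put $\lambda=\sqrt{2r\log r}$ and fix $\delta\in(0,1)$. By monotonicity in $R$, it suffices to treat the following two values of $R$ for large $r$.

**The price is positive at $R=\lfloor2^{r-(1+\delta)\lambda}\rfloor$.** Take $k=\lceil\sqrt{2r/\log r}\,\rceil$. Then both $k\log(er/k)$ and $(\log R)/(k+1)$ equal $(1/2+o(1))\lambda$. Rewrite (6) as a gain minus a loss:
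$$V_0(A_k)=\int_0^1m\,P_m(\mathcal M\subseteq A_k)\,dm-\int_0^1m\,P_{-m}(\mathcal M\cap A_k\ne\emptyset)\,dm .$$
The loss is at most
$$RF_0(k)\le R\,2^{-r}(er/k)^k=2^{-(1/2+\delta+o(1))\lambda}.$$

Let $y=(1-m)/2$ be the probability of Tails, and set $y_0=(2R)^{-1/(k+1)}/r$. If $y\le y_0$, then $R(1-F_m(k))\le R(ry)^{k+1}\le1/2$. By (7), the gain is at least
$$y_0/2=2^{-(1/2+o(1))\lambda}.$$
This exceeds the loss for large $r$, so $V_{R,r}\ge V_0(A_k)>0$.

**The price is zero at $R=\lceil2^{r-(1-\delta)\lambda}\rceil$.** Suppose not. By Lemma 2, for infinitely many $r$ there is $1\le k\le r/2$ with $U(k)+1/R>0$. Pass to a subsequence on which $x=k/r$ converges.

Here $c=\ln2$, and Lemma 3 in Appendix A shows that $a^2+b^2>1$ for every $\theta\in[0,1)$. A positive limit of $x$ would thus contradict (8). Hence $x\to0$.

Write $U(k)=G(k)-L$, where
$$L=\int_0^1m\,\big[1-(1-F_{-m}(k-1))^n\big]\,dm .$$
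Since $1-F_m(k)\ge y^{k+1}$,
$$G(k)\le2\int_0^\infty e^{-ny^{k+1}}dy\le2\,n^{-1/(k+1)}.\tag{9}$$

For $0\le m\le x$, every word has $P_{-m}$-probability at least $2^{-r}(1-x)^r\ge2^{-r}4^{-k}$. There are $\binom r{k-1}\ge x^{-k}/r$ words with $k-1$ Tails. Using $1-(1-p)^n\ge\frac12\min(1,np)$, we get
$$L\ge\frac{x^2}4\min\Big\{1,\ \frac{2^{-(1-\delta)\lambda}(4x)^{-k}}{2r^2}\Big\}.\tag{10}$$
In particular $L\ge2^{-\lambda}/(8r^4)$ for large $r$, so $1/R=o(L)$.

We claim that also $G(k)=o(L)$. Note that $\log n=(1-o(1))r$. If the minimum in (10) equals $1$, then (9) gives $G(k)\le2\cdot2^{-1/(3x)}=o(x^2)$, as required. Otherwise
$$\frac{G(k)}L\le16r^4\,2^{(1-\delta)\lambda-Z},\qquad Z=k\log\frac r{4k}+\frac{\log n}{k+1}.$$
If $k\ge\lambda$, then $Z\ge k\ge\lambda$, because $x\to0$. If $k<\lambda$, then $\log(r/4k)\ge(1/2-o(1))\log r$, and the arithmetic–geometric mean inequality gives
$$Z\ge2\sqrt{\log(r/4k)\,\log n}-\log r\ge(1-o(1))\lambda .$$
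In both cases $G(k)/L\to0$. Thus $U(k)+1/R<0$ for large $r$, a contradiction. ∎

### C. Several outcomes

*Proof of Theorem 3.* Define $u^+>u^-$ as before, now with $B\sim\mathrm{Bin}(N-2,1/K)$. Both tend to $K$, because $u^+\le NK/(N-1)$ and $u^-\ge N/(2+\mathbb EB)$. The baseline tends to $1$.

Call a record *rich* if every conceivable sub-string is available in it, and let $\xi$ be the probability that it is not. The smallest outcome probability $\rho_{\min}$ is almost surely positive. Given the outcome probabilities, some word is missing with probability at most $K^r\exp(-n\rho_{\min}^r)$, which tends to zero when $r=o(\log R)$. For scattered samples it suffices that each outcome occur $r=o(R)$ times. So $\xi\to0$ in both formats.

Let $p_{(1)}\ge p_{(2)}$ be the seller's two largest posterior probabilities for the next outcome. For the uniform distribution on the simplex, the $j$th largest coordinate has mean $K^{-1}\sum_{i=j}^K1/i$ (the broken-stick formula [12]). By the law of large numbers,
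$$\bar p:=\mathbb E[p_{(2)}\mid\text{rich}]\longrightarrow(\mathcal H_K-1)/K .$$

**Upper bound.** Fix an equilibrium. Suppose first that some outcome is played by the buyer with positive probability after every sub-string. Then always betting on that outcome is a best response, so his expected prize is at most $u^+/K\to1$.

Otherwise, for each outcome there is a sub-string after which the buyer never plays it. A seller with a rich record can then secure $u^+p_{(1)}$, the largest conceivable expected prize. To attain it she must bet on a most likely outcome, and the buyer must almost surely bet on a different one. His expected prize is therefore at most $u^+(\bar p+\xi)\to\mathcal H_K-1$.

In both cases $\Psi_{\max}\le[\mathcal H_K-2]_++o(1)$. This settles $K\le3$, because equilibria exist and $\mathcal H_3<2<\mathcal H_4$.

**Construction for $K\ge4$.** Fix a map $\pi$ from sub-strings onto outcomes, and let the buyer bet $\pi(w)$. On records that are not rich, let the seller use any best response. Let $\nu(w)$ be the probability that the record is not rich and $w$ is sent.

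For each outcome $\sigma$, choose a probability distribution $q_\sigma$ on $\pi^{-1}(\sigma)$ with $\nu(w)\le\xi q_\sigma(w)$ on that set. Normalizing $\nu$ achieves this, and any distribution will do if $\nu$ vanishes there.

On a rich record, the seller ranks the outcomes by posterior probability, breaking ties uniformly at random. She bets on the first. If the second is $\sigma$, she sends $w\sim q_\sigma$. She earns $u^+p_{(1)}$, so this is a best response.

Now fix $w$ with $\pi(w)=\sigma$ and $q_\sigma(w)>0$; no other sub-strings are sent. The record is rich and $w$ is sent with probability $(1-\xi)q_\sigma(w)/K$. On this event, betting $\sigma$ earns $u^+\bar p$ on average. By symmetry, any other bet earns at most $u^+(1-\bar p)/(K-1)$. Including the other records, the advantage of $\sigma$ over any other bet, weighted by the probability of $w$, is at least
$$u^+q_\sigma(w)\Big[\frac{1-\xi}K\cdot\frac{K\bar p-1}{K-1}-\xi\Big].$$
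This is eventually positive, since $K\bar p\to\mathcal H_K-1>1$. The strategies thus form an equilibrium, whose price tends to $\mathcal H_K-2$. ∎

## VII. Conclusions and Outlook

We have priced the data of a seller who is free to act as a predator, for one round of a crowded game with a uniform prior. With two outcomes, a wary buyer pays less for a sub-string the longer the record from which it was chosen. Requiring consecutive entries is a strong safeguard, since the sub-string length needed for a positive price drops from about $0.29R$ to about $\log_2R$. With four or more outcomes, the two traders can occupy different niches, and the price can stay positive however long the record is.

Several questions remain. One is whether Regime [T] extends exactly to $c_1$. Another is how the price interpolates between the two formats when the seller may splice several windows. For $K\ge3$, the price at fixed $(\ln R)/r$ is also open, because the traders' interests are then only partly opposed.

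## Appendix A: Shape of the price curve

### 1. The collapsed regime and its boundary

Put $x=(1-\theta)/2\in(0,1/2]$, $\eta(x)=-x\ln x-(1-x)\ln(1-x)$ and $\Delta=\ln2-c$. Write $a=1-2y$, so that $y<x$. The equation defining $a$ is
$$y^x(1-y)^{1-x}=e^{-c}x^x(1-x)^{1-x}.$$
Since $1-x<1-y<1$ and $2y\le1-a^2\le4y$, we get
$$2e^{-(c+\eta(x))/x}\le1-a^2\le4xe^{-c/x}.\tag{A1}$$

Next, $D(-\theta\|0)=\ln2-\eta(x)$. Hence $b=0$ if $\eta(x)\le\Delta$. Otherwise $b>0$ and
$$(1+b)^x(1-b)^{1-x}=e^{\Delta-\eta(x)},\qquad\text{so}\qquad b\ge1-e^{\Delta-\eta(x)}.\tag{A2}$$

**Lemma 3.** *If $c\ge\ln2$, then $a^2+b^2>1$ for every $\theta\in[0,1)$.*

*Proof.* By monotonicity we may take $c=\ln2$. If $x<1/4$, then $e^{-\eta(x)}\le1-x$ gives $b\ge x$. Since $2^{1/x}>4/x$, (A1) yields $b^2\ge x^2>4x\,2^{-1/x}\ge1-a^2$.

If $x\ge1/4$, then $e^{-\eta(x)}<0.6<3^x/2$. The product in (A2) decreases with $b\ge0$ and equals $3^x/2$ at $b=1/2$, so $b>1/2$. Also $a\ge\mu(0)=\sqrt3/2$. ∎

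*Proof of Theorem 1, part 3.* Lemma 3 gives $\psi=0$ for $c\ge\ln2$. For $c<\ln2$, define $x_0\in(0,1/2)$ by $\eta(x_0)=\Delta$. At $x=x_0$ we have $b=0$, so (A1) gives $\psi(c)\ge2^{-1/x_0}>0$.

For a matching upper bound, fix $\delta\in(0,1)$ and let $\Delta$ be small, with $c\ge1/2$. Choose $x_\delta\le1/4$ such that $\delta^2x^2/4>4xe^{-1/(2x)}$ for all $0<x\le x_\delta$. There are three ranges.

- If $x\le x_0/(1-\delta)$, then (A1) gives $1-a^2\le2e^{-(1-\delta)c/x_0}$.
- If $x_0/(1-\delta)<x\le x_\delta$, then $\eta(x)-\Delta\ge x-x_0\ge\delta x$, because $\eta'>1$ on $(0,1/4]$. By (A2), $b\ge\delta x/2$, and so $b^2>1-a^2$.
- If $x_\delta\le x\le1/2$, then $a^2+b^2>1$ for small $\Delta$, by Lemma 3 and uniform continuity.

Since $\delta$ is arbitrary, $\ln\psi\sim-(\ln2)/x_0$. Finally, $x_0\sim\Delta/\ln(1/\Delta)$. ∎

### 2. Optimality of the majority rule

*Proof of Theorem 1, parts 1 and 2.* At $\theta=0$ we have $a^2=b^2=1-e^{-2c}$, which gives the value $e^{-2c}-1/2$. If $\mu(-\theta)<0$, we can lower $\theta$ until $\mu(-\theta)=0$, which lowers $a$ and keeps $b=0$. So we need only compare with $\theta>0$ such that $b=\mu(-\theta)$.

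Write $a=\tanh(\beta+d)$ and $b=\tanh(\beta-d)$, and put $J=D(\theta\|0)$. Since $D(\theta\|\tanh z)=J+\ln\cosh z-\theta z$, we have
$$\ln\cosh(\beta\pm d)=c-J\pm\theta(\beta\pm d).\tag{A3}$$
It follows that
$$2-a^2-b^2=2e^{-2c-\Phi},\qquad\Phi=2\theta d-2J-\ln\cosh(2\theta\beta).$$
So $\theta$ beats the majority rule exactly when $\Phi<0$. Subtracting the two equations (A3) and solving for $d$ gives
$$d=\frac12\ln\frac{\sinh(\beta+\theta\beta)}{\sinh(\beta-\theta\beta)}=\frac12\int_{\beta-\theta\beta}^{\beta+\theta\beta}\coth z\,dz.\tag{A4}$$

Define
$$f(\beta)=2\beta\coth\beta-1-2\beta^2=1-2\beta^2+\sum_{j\ge1}\frac{4\beta^2}{\beta^2+\pi^2j^2}.$$
Its derivative with respect to $\beta^2$ is at most $-4/3$. Thus $f$ decreases from $1$ and has a single positive zero $\beta_1$, which lies between $0.856$ and $0.857$.

As $\theta\to0$, we have $\beta\to\beta_0=\operatorname{arccosh}e^c$, and (A4) gives $\Phi=\theta^2(f(\beta_0)+o(1))$. If $c>c_1$, then $f(\beta_0)<0$. This proves part 2.

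For part 1, note that all even derivatives of $\coth z=1+2\sum_{j\ge1}e^{-2jz}$ are positive for $z>0$. Hence (A4) gives
$$d\ge\theta\beta\coth\beta+\frac{(\theta\beta)^3\cosh\beta}{3\sinh^3\beta}.$$
We also have $\ln\cosh z\le z^2/2$, and
$$2J=\sum_{j\ge1}\frac{\theta^{2j}}{j(2j-1)}\le\theta^2+(2\ln2-1)\theta^4 .$$
Therefore
$$\Phi\ge\theta^2f(\beta)+\theta^4\Big[\frac23\Big(\frac\beta{\sinh\beta}\Big)^3-0.39\Big].$$
The bracket is positive for $\beta\le1$, so $\Phi>0$ whenever $\beta\le\beta_1$.

If instead $\beta>\beta_1$, put $\tau=\tanh2\beta=(a+b)/(1+ab)$. Then
$$a^2+b^2=\tau^2(1+ab)^2-2(1+ab)+2\ge2-\tau^{-2}.$$
Hence $1-a^2-b^2\le1/\sinh^2(2\beta_1)<0.14$. For $c\le0.28$, this is less than the value $2e^{-2c}-1>0.142$ at $\theta=0$. ∎

## Appendix B: Calculation for scattered samples

*Proof of Proposition 2.* A record with $H$ Heads can show any number of Heads in the integer interval
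$$I_H=[\max(0,H-R+r),\ \min(H,r)].$$
By (4), $V(A)\le0$ unless some $H>R/2$ has $I_H\subseteq A$ and some $H<R/2$ has $I_H\cap A=\emptyset$. Let $H_+$ be the smallest value of the first kind and $H_-$ the largest of the second.

Their intervals are disjoint, which forces $H_+-H_->R-r$. So $i=R+1-H_+$ and $j=H_-+1$ satisfy $i+j\le r+1$. Summing $|2H-R|$ over $H\ge H_+$ and $H\le H_-$ gives
$$V(A)\le\frac{2\,[\,i(R+1-i)+j(R+1-j)\,]}{(R+1)(R+2)}-\mathbb E|\hat m| .$$
Since $r\le R$, the right side is largest at $i=\lfloor(r+1)/2\rfloor$ and $j=\lceil(r+1)/2\rceil$. The rule that bets Heads on seeing at least this number $j$ of Heads attains that value, and a constant rule attains zero. Substituting (5) and using Lemma 1 gives the formula. ∎
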